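# Perturbed Newton methods for Lipschitzian equations: a proof from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Klatte and Kummer on local quadratic convergence of generalized Newton methods whose derivative is perturbed by a linear term of the size of the residual. Under an injectivity and an approximation condition, one inequality for arbitrary trial steps yields the convergence estimate, the decrease of the residual and, for matrix derivatives, the existence of the iterates. The convergence radius is the original one, and the constants are slightly better. The original hypotheses suffice for all matrix derivatives, for the Thibault derivative and, inside the ball on which the approximation is assumed, for the contingent derivative. For arbitrary multivalued derivatives the approximation must be required in all directions: a counterexample shows that the printed statement fails in that generality.

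**Key words.** Generalized Newton methods, perturbed Newton equations, quadratic convergence, error bounds, generalized derivatives.

**AMS classification.** 49J52, 49M15, 65H10, 90C30.

## 1 Introduction

Let $z^*$ be a solution of the locally Lipschitzian equation

$$\Phi(z)=0, \tag{1.1}$$

and let $D\Phi$ be a generalized derivative, possibly multivalued and nonlinear in the direction. We study the iteration

$$0\in\Phi(z^k)+D\Phi(z^k)(z^{k+1}-z^k)+A^k(z^{k+1}-z^k),\qquad \|A^k\|\le C\,\|\Phi(z^k)\|, \tag{1.2}$$

with linear operators $A^k$. For $A^k=0$ this is the nonsmooth Newton method (see, e.g., [10, 11, 7, 4, 9]). Klatte and Kummer [8] use $A^k$ to regularize Newton's method for Kojima's form of the KKT system. Their analysis rests on [8, Theorem 1], which asserts that (1.2) converges quadratically in an explicit ball, that small residuals decrease, and that the steps exist if $D\Phi$ is given by matrices.

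The proof in [8] verifies the approximation and injectivity conditions anew for the perturbed derivative, under a second restriction on the radius, and then invokes the unperturbed convergence theorem [7, Theorem 10.7]. A separate lower estimate of $\|\Phi\|$ gives the decrease of the residual. The usual textbook argument (cf. [2, 4, 6]) multiplies by the inverse of the Newton matrix, which for (1.2) has first to be bounded, and it is confined to linear derivatives.

Our aim is to replace these steps by one. We estimate the distance of an *arbitrary* trial point $z+\zeta$ from $z^*$ by its residual in the perturbed Newton equation. The three assertions then follow by inserting the Newton step, the zero step and a kernel vector. No convergence theorem, perturbation lemma or bound on an inverse is used.

The ingredients are known. The two basic conditions come from Kummer's theory as presented in [7, Chapter 10]. Inverse-free estimates for exact, unperturbed steps occur there and in Hoheisel, Kanzow, Mordukhovich and Phan [5, Theorem 3.3]. Regarding $A^k\zeta$ as a residual is the viewpoint of inexact Newton methods [3, 6], and absorbing a small term into the left-hand side is the standard stability argument for strong subregularity, cf. [1]. What we contribute is the arrangement in which a single estimate proves the whole theorem.

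One hypothesis needs a correction. In [8], the approximation condition is printed for the direction $z^*-z$ only. For an arbitrary multifunction $D\Phi(z)(\cdot)$, the theorem is then false, even with $A^k=0$. We therefore use the condition for all directions, as in [7]. For matrix derivatives, to which [8] applies the theorem, the two conditions coincide.

Section 2 contains the theorem and its complete proof. Section 3 concerns only nonlinear derivatives. It gives the counterexample and shows that the printed condition does suffice for the Thibault derivative and, in the open ball, for the contingent derivative.

## 2 The perturbed Newton method

Let $X,Y$ be real normed spaces, and let $B(z,\rho)$ denote the closed ball. We fix positive constants $L,R,\delta,K_I,K_R$ and some $C\ge0$. Let $\Phi:X\to Y$ satisfy

$$\|\Phi(z)\|\le L\|z-z^*\|\qquad\text{for } z\in B(z^*,R), \tag{2.1}$$

as is the case if $\Phi(z^*)=0$ and $L$ is a Lipschitz rank of $\Phi$ on this ball. Let the mappings $D\Phi(z):X\rightrightarrows Y$ have nonempty values, with $D\Phi(z)(0)=\{0\}$. The *injectivity condition* is

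$$\text{(CI)}\qquad \|\phi\|\ge K_I\|\zeta\|\quad\text{for all } z\in B(z^*,\delta),\ \zeta\in X,\ \phi\in D\Phi(z)(\zeta).$$

The *approximation condition* requires, for all $z\in B(z^*,R)$ and $\zeta\in X$,

$$\text{(CA)}\qquad \Phi(z)+D\Phi(z)(\zeta)\subset D\Phi(z)(z+\zeta-z^*)+B(0,K_R\|z-z^*\|^2).$$

Its special case $\zeta=z^*-z$ is the condition printed as (2.1) in [8]:

$$\text{(CA}^*)\qquad \Phi(z)+D\Phi(z)(z^*-z)\subset B(0,K_R\|z-z^*\|^2).$$

**Remark 1** Suppose that, with sets $S(z)$ of linear operators,

$$D\Phi(z)(\zeta)=\{M\zeta : M\in S(z)\}. \tag{2.2}$$

Then (CA) and (CA\*) are equivalent, with the same constants, because

$$\Phi(z)+M\zeta=M(z+\zeta-z^*)+[\Phi(z)+M(z^*-z)].$$

**Theorem 1 (Convergence of the perturbed scheme)** *Suppose (2.1), (CI) and (CA); for derivatives of the form (2.2), (CA\*) may replace (CA). Put*

$$K=K_R+CL,\qquad r=\min\Big\{R,\ \delta,\ \frac{K_I}{4K}\Big\}.$$

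*Then every finite or infinite sequence generated by (1.2) from $z^0\in B(z^*,r)$ satisfies*

$$\|z^{k+1}-z^*\|\le\frac{4K}{3K_I}\,\|z^k-z^*\|^2\le\frac13\,\|z^k-z^*\|. \tag{2.3}$$

*Supplement: The residuals satisfy*

$$\|\Phi(z^{k+1})\|\le\frac{16LK}{3K_I^3}\,\|\Phi(z^k)\|^2, \tag{2.4}$$

*so $\|\Phi(z^{k+1})\|\le\|\Phi(z^k)\|$ whenever $\|\Phi(z^k)\|\le 3K_I^3/(16LK)$. If $X=Y=\mathbb R^d$ and (2.2) holds, then $M+A^k$ is nonsingular for each $M\in S(z^k)$. Hence a next iterate exists and can be found from $\Phi(z^k)+(M+A^k)(z^{k+1}-z^k)=0$.* ◇

**Proof.** Let $z=z^k\in B(z^*,r)$, $A=A^k$ and $e=\|z-z^*\|$. Then $\|A\|\le CLe\le Ke\le K_I/4$. Take any $\zeta\in X$ and any

$$w\in\Phi(z)+D\Phi(z)(\zeta)+A\zeta,$$

and put $e'=\|z+\zeta-z^*\|$. By (CA), $w-A\zeta$ lies within $K_Re^2$ of an element of $D\Phi(z)(z+\zeta-z^*)$. By (CI), that element has norm at least $K_Ie'$. Since $\|\zeta\|\le e+e'$, we get

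$$K_Ie'\le\|w-A\zeta\|+K_Re^2\le\|w\|+CLe\,(e+e')+K_Re^2.$$

As $CLe\le K_I/4$, this gives

$$\boxed{\ \tfrac34K_I\,e'\le\|w\|+Ke^2.\ } \tag{2.5}$$

*The Newton step.* For $\zeta=z^{k+1}-z$ we may take $w=0$. Then (2.5) and $Ke\le K_I/4$ give (2.3). By induction, all iterates stay in $B(z^*,r)$.

*The zero step.* For $\zeta=0$ we have $w=\Phi(z)$ and $e'=e$, so (2.5) gives $\frac12K_Ie\le\|\Phi(z)\|$. Inserting this into $\|\Phi(z^{k+1})\|\le L\|z^{k+1}-z^*\|\le\frac{4LK}{3K_I}e^2$ yields (2.4).

*Kernel vectors.* Under (2.2), we may take $w=\Phi(z)$ for every $\zeta\in\ker(M+A)$. By (2.5), this subspace is bounded, so it is $\{0\}$. For a square matrix, this is nonsingularity. □

**Remark 2**

1. In [8], the constants are $K_R'=K$ and $K_I'=K_I/2$, so the radius in [8, (2.8)] is our $r$. The second restriction $r\le K_I/(2CL)$ in [8, (2.9)] holds automatically.
2. The estimates of [8] have $2K/K_I$ and $1/2$ in (2.3), and the residual threshold $K_I^3/(8LK)$. All three follow from Theorem 1. The Banach space version in [8, Remark 2] is included, and (CA) and (CI) are needed only at the iterates.
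3. These two conditions enter only through the inequality $K_Ie'\le\|w-A\zeta\|+K_Re^2$. It also holds under (CA\*) if injectivity is understood in the two-point sense
$$\|\phi-\psi\|\ge K_I\|\zeta-\eta\|\quad\text{for } \phi\in D\Phi(z)(\zeta),\ \psi\in D\Phi(z)(\eta),$$
which is related to hypothesis (H1) of [5]. Indeed, take $\phi=w-A\zeta-\Phi(z)$ and $\eta=z^*-z$. So the theorem is valid under this reading, too.

## 3 Nonlinear derivatives and the approximation condition (CA)

### 3.1 Condition (CA\*) alone is not sufficient

**Example 1** Let $\Phi(z)=z$ on $\mathbb R$, $z^*=0$, and

$$D\Phi(z)(\zeta)=\begin{cases}\{(1+|z|)\,\zeta\}&\text{if }\zeta=-z,\\ \{-\zeta\}&\text{otherwise.}\end{cases}$$

Then $D\Phi(z)(0)=\{0\}$, and (CI) holds with $K_I=1$. Since $\Phi(z)+D\Phi(z)(-z)=\{-|z|z\}$, condition (CA\*) holds with $K_R=1$. Thus all hypotheses printed in [8] are satisfied.

However, for $A^k=0$ and $z^k\ne0$, the only solution of (1.2) is $z^{k+1}=2z^k$. Both the error and the residual double, however close $z^0\neq 0$ is to $z^*$. ◇

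So no proof can cover arbitrary $D\Phi$ under (CA\*) and (CI) alone.

### 3.2 Thibault and contingent derivatives

Let $\Phi:\mathbb R^d\to\mathbb R^d$ be locally Lipschitzian with $\Phi(z^*)=0$. The *Thibault derivative* $T\Phi(z)(\zeta)$ consists of all limits of

$$\frac{\Phi(x_j+\tau_j\zeta)-\Phi(x_j)}{\tau_j},\qquad x_j\to z,\quad\tau_j\downarrow0.$$

The *contingent derivative* $C\Phi(z)(\zeta)$ consists of those limits obtained with $x_j=z$. It reduces to the directional derivative where the latter exists.

The passage from (CA\*) to (CA) for such derivatives belongs to the theory in [7, Chapter 10]. We include a proof in order to keep track of the constants.

**Proposition 1 (From one direction to all)** *Suppose (CA\*).*

*(i) If $D\Phi=T\Phi$, then (CA) holds with the same $K_R$ and $R$.*

*(ii) If $D\Phi=C\Phi$, then the inclusion (CA) holds with the same $K_R$ whenever $\|z-z^*\|<R$.* ◇

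**Proof.** We may assume $z^*=0$. All difference quotients below are bounded, so they converge along subsequences.

(i) Split the quotient defining an element of $T\Phi(z)(\zeta)$ at the point $y_j=x_j-\tau_jz$:

$$\frac{\Phi(x_j+\tau_j\zeta)-\Phi(x_j)}{\tau_j}=\frac{\Phi(y_j+\tau_j(z+\zeta))-\Phi(y_j)}{\tau_j}+\frac{\Phi(x_j-\tau_jz)-\Phi(x_j)}{\tau_j}.$$

Hence $T\Phi(z)(\zeta)\subset T\Phi(z)(z+\zeta)+T\Phi(z)(-z)$. Add $\Phi(z)$ and apply (CA\*).

(ii) For $\|x\|\le R$, the function $g_x(s)=\Phi(sx)/s$ is locally Lipschitzian on $(0,1]$. At almost every $s$ it is differentiable, and there

$$\Phi(sx)+C\Phi(sx)(-sx)=\{-s^2g_x'(s)\}.$$

So (CA\*) gives $\|g_x'(s)\|\le K_R\|x\|^2$ almost everywhere, and integration yields

$$\|g_x(s)-g_x(1)\|\le K_R(1-s)\|x\|^2. \tag{3.1}$$

Now let $\|z\|<R$ and $\phi\in C\Phi(z)(\zeta)$. For small $\tau>0$ put $s=1-\tau$, $t=\tau/s$ and $x=z+t(z+\zeta)$. Then $\|x\|\le R$, $sx=z+\tau\zeta$, and

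$$\frac{g_x(s)-g_x(1)}{t}=\Phi(z)+\frac{\Phi(z+\tau\zeta)-\Phi(z)}{\tau}-\frac{\Phi(z+t(z+\zeta))-\Phi(z)}{t}.$$

By (3.1), the left-hand side has norm at most $K_R\|x\|^2$. Let $\tau\downarrow0$ along a sequence defining $\phi$. Along a subsequence, the last quotient tends to some $\psi\in C\Phi(z)(z+\zeta)$, and $\|\Phi(z)+\phi-\psi\|\le K_R\|z\|^2$. □

**Corollary 1** *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be locally Lipschitzian, and suppose (2.1), (CI) and (CA\*). Then the conclusions of Theorem 1 hold if $D\Phi$ has the form (2.2), if $D\Phi=T\Phi$, or if $D\Phi=C\Phi$ and $\|z^0-z^*\|<R$.*

**Proof.** Combine Theorem 1 and Proposition 1. In the last case, replace $R$ by a smaller positive radius whose ball still contains $z^0$. □

**Remark 3**

1. The corollary covers all five derivatives of Kojima's function considered in [8, §3.1]. Case 1 there is the contingent derivative, and cases 2 to 5 have the form (2.2). In particular, Example 1 does not affect the application in [8, Corollary 1].
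2. The strict inequality for $C\Phi$ cannot be dropped. For $\Phi(z)=1-|z-1|$ and $z^*=0$, conditions (2.1), (CI) and (CA\*) hold with $L=R=\delta=K_I=1$ and $K_R=1/4$. With $C=0$ we have $r=1$, but (1.2) admits the step from $z^0=1$ to $z^1=2$.

## 4 Conclusions

Under (2.1), (CI) and (CA), the local theory of the scheme (1.2) is contained in inequality (2.5). The Newton step gives quadratic convergence, the zero step gives the error bound behind the decrease of the residual, and kernel vectors give solvability for matrix derivatives. The unperturbed theorem is the case $C=0$ and is no longer a prerequisite. The structure of the derivative matters for the estimates only in passing from (CA\*) to (CA). This passage is an identity for matrices, and it can fail for arbitrary multifunctions.
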